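\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Dense Hebbian networks without spurious states\\ in the high-storage regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

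\begin{document}
\maketitle

\begin{abstract}
The ``relativistic'' Hopfield network, with cost function $-\frac N\lambda\sqrt{1+\lambda\sum_\mu m_\mu^2}$, was proposed with $\lambda>0$ as a remedy for the spurious states of Hebbian learning. We prove that it removes all of them once the sign of $\lambda$ is reversed. For $-1<\lambda<-2/3$, in an explicit window of temperatures and with up to $P=\alpha_0N$ random patterns, the Glauber dynamics has exactly $2P+1$ metastable states: the patterns, their negatives and one paramagnetic state. All other modes relax at a rate independent of $N$, and every initial configuration reaches these states in $O(N)$ sweeps. Near the cold end of the window, every cue that is closer by a fixed margin to one pattern than to the others is driven to that pattern in $O(1)$ sweeps. In particular, adversarial errors are corrected up to the optimal fraction $1/4$. At small load the range of $\lambda$ is sharp: for $\lambda\ge-2/3$, which includes the classical Hopfield model, retrieval comes together with a spin-glass trap.
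\end{abstract}

\section{Introduction}

Hebb's rule lets a network of $N$ binary neurons store a number $P=\alpha N$ of random patterns \cite{Hopfield,AGS2}, but it also creates attractors that were never stored. Mixtures of patterns are stable at low temperature \cite{AGS1}, and at any load $\alpha>0$ the replica analysis finds a spin-glass phase underneath the whole retrieval region \cite{AGS2}. Removing these \emph{spurious states} has been a goal of the theory since the unlearning scheme of \cite{HFP}. The usual remedies change the couplings \cite{HFP,FAB}, change the neurons \cite{RT}, or apply a steep function to each overlap separately \cite{KH,Ramsauer}, which requires more information than the Hebbian matrix.

On the rigorous side, much is known about the Hopfield model at positive load near the patterns \cite{Newman,KP,BG,Talagrand}, and its free energy has recently been identified at all loads and temperatures \cite{Ali}. These results do not list the long-lived states of the network, nor do they say what happens to an arbitrary cue. We know of no network with Hebbian couplings and extensive capacity for which spurious states have been proved absent.

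A particularly economical remedy was proposed in \cite{BBF}. It keeps the Hebbian couplings and replaces the quadratic cost by a relativistic kinetic energy. The expansion of this cost has many-body terms of alternating sign, the repulsive ones were read as unlearning, and simulations showed less stable mixtures. The model was studied rigorously at low storage in \cite{ABN}. Agliari, Alemanno, Barra and Fachechi \cite{AABF} brought it to high storage, with a parameter $\lambda>0$, and extended their replica-symmetric analysis to every smooth function of $X=\sum_\mu m_\mu^2$. Their phase diagrams still contain a spin-glass region. Aguilera, Morales, Rosas and Shimazaki \cite{Aguilera} studied a logarithmic member of this class by mean-field and replica methods. They stressed that such a cost acts as a state-dependent temperature, and conjectured a discontinuous transition for the relativistic model with negative parameter.

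In this work we show that the class of \cite{AABF} does contain networks with no spurious states, and that the relativistic model with negative $\lambda$ is one of them. At small positive load we prove the following.
\begin{itemize}
\item For $-1<\lambda<-2/3$ and inverse temperature $\beta$ slightly below $1$, the network retrieves the \emph{nearest} pattern from every cue that is not close to a tie (Theorem \ref{thm:nearest}). The fraction of wrong neurons can be made as small as we wish by taking $\lambda$ close to $-1$.
\item For the same $\lambda$ and all $\beta$ in an explicit window $(\beta_R(\lambda),1)$, there are exactly $2P+1$ metastable states, and each is replica symmetric (Theorem \ref{thm:main}). The theorem covers a general class of convex costs.
\item Every cost we consider has a trap unrelated to the patterns, so the extra state cannot be removed. For the relativistic model with any $\lambda>-1$ and $\beta>1$ this trap is glassy (Theorem \ref{thm:glass}). Hence $\lambda=-2/3$ is a sharp threshold (Corollary \ref{cor:diagram}).
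\end{itemize}

The mechanism is already visible for small $X$. A pure state sustains itself at inverse temperature $1+X/3+\dots$, whereas a mixture needs at least $1+2X/3+\dots$. At $\beta=1$ the network supplies $(1+\lambda X)^{-1/2}=1+|\lambda|X/2+\dots$, which lies in between. An inequality on the overlaps (Lemma \ref{lem:key}) extends this comparison to all $X$ and to any number of patterns. Excluding traps that are invisible at the mean-field level requires a spectral argument, and for this we use a real version of the integral representation of \cite{AABF}. We combine it with the decomposition into product measures of \cite{BB,EKZ}, used for higher eigenvalues in \cite{KLV}, with local convexity in the spirit of \cite{BG}, and with semiclassical localization \cite{Witten,Simon}. The admissible load $\alpha_0$ is a positive constant, which we do not estimate.

The paper is organized as follows. Sec.~\ref{sec:model} defines the networks and their dynamics. Sec.~\ref{sec:flow} studies the mean-field flow uniformly in $P$. Sec.~\ref{sec:nearest} proves retrieval of the nearest pattern, and Sec.~\ref{sec:spectrum} determines all the slow modes. Sec.~\ref{sec:glass} treats the spin-glass phase and completes the phase diagram. Sec.~\ref{sec:conclusions} concludes, and Appendix \ref{app} contains a concentration estimate.

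\section{The relativistic Hopfield network and its dynamics}\label{sec:model}

\begin{Definition}\label{def:cost}
Let $\xi_i^\mu$, $i\le N$, $\mu\le P$, be independent uniform signs, and set $\alpha=P/N$ and $\xi_i=(\xi_i^\mu)_{\mu\le P}$. For $\sigma\in\{-1,1\}^N$ put
\[
m(\sigma):=\frac1N\sum_i\xi_i\sigma_i\in\R^P,\qquad X(\sigma):=|m(\sigma)|^2=\frac1N\sum_{i,j}J_{ij}\sigma_i\sigma_j,\qquad J_{ij}:=\frac{\xi_i\cdot\xi_j}N .
\]
Given $\beta>0$ and a function $\cF$ smooth near $[0,1]$, the cost function and its \emph{gain} are
\[
H_N(\sigma|\xi):=-N\cF(X(\sigma)),\qquad b(x):=2\beta\cF'(x).
\]
We always assume $b>0$ and $b+2xb'>0$ on $[0,1]$, that is, $m\mapsto\cF(|m|^2)$ is strongly convex. We fix $\bar x\in(1,2]$ so close to $1$ that these properties hold near $[0,\bar x]$, and set $\cB:=\{m:|m|^2\le\bar x\}$ and $\bar b:=\max_{[0,\bar x]}b$.
\end{Definition}

\begin{Definition}
For $\lambda>-1$, the relativistic network is given by
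\begin{equation}\label{eq:rel}
\cF(x)=\frac{\sqrt{1+\lambda x}-1}{\lambda},\qquad b(x)=\frac{\beta}{\sqrt{1+\lambda x}} .
\end{equation}
The value $\lambda=0$ stands for the classical Hopfield model, $\cF(x)=x/2$.
\end{Definition}

\begin{Remark}
Here $b+2xb'=\beta(1+\lambda x)^{-3/2}>0$. For $\lambda=1$, $\cF$ is the kinetic energy of a relativistic particle of momentum $m$. As $\lambda\to-1$ it becomes, up to a constant, the Lagrangian of a particle of velocity $m$, and $b/\beta$ becomes the Lorentz factor.
\end{Remark}

\begin{Definition}
The Gibbs measure is $\omega(\sigma)\propto e^{-\beta H_N(\sigma|\xi)}$, and $q_{12}:=N^{-1}\sigma^{(1)}\cdot\sigma^{(2)}$ is the overlap of two replicas. In the Glauber dynamics $\sigma(t)$, each neuron is resampled at rate one from its conditional law under $\omega$, so that time is counted in sweeps. We write $\mathsf P_t=e^{t\mathcal L}$ for the transition kernel and $0=\gamma_1\le\gamma_2\le\dots$ for the eigenvalues of $-\mathcal L$. The Dirichlet form is
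\begin{equation}\label{eq:dirichlet}
\cE(f):=-\omega(f\mathcal Lf)=\sum_{\{\sigma,\sigma'\}}\frac{\omega(\sigma)\omega(\sigma')}{\omega(\sigma)+\omega(\sigma')}\,\big(f(\sigma)-f(\sigma')\big)^2,
\end{equation}
where the sum runs over pairs that differ in one neuron.
\end{Definition}

A resampled neuron has mean $\tanh h_i$. A flip moves $m$ by $2\sqrt P/N$, so for $P\le N$ the mean value theorem gives
\begin{equation}\label{eq:field}
h_i=b(x_i)\sum_{j\ne i}J_{ij}\sigma_j=b(x_i)\,(\xi_i\cdot m-\alpha\sigma_i),\qquad x_i=X+O(N^{-1/2}).
\end{equation}
This is the usual Hopfield dynamics with one global gain, set by the current Hopfield energy.

\begin{Definition}
For $p\in\R^P$ and $\eta$ uniform on $\{-1,1\}^P$, let
\[
L(p):=\E\log\cosh(\eta\cdot p),\quad L_N(p):=\frac1N\sum_i\log\cosh(\xi_i\cdot p),\quad T:=\nabla L,\quad T_N:=\nabla L_N .
\]
For $\kappa\in(0,1)$, the patterns are \emph{$\kappa$-regular} if $P\le\kappa N$ and $\|\nabla^2L_N(p)-\nabla^2L(p)\|\le\kappa^2$, in operator norm, for all $|p|\le1/\kappa$.
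\end{Definition}

Integrating from $p=0$, and using the case $p=0$ itself, we get for $\kappa$-regular patterns
\begin{equation}\label{eq:regular}
\sup_{|p|\le1/\kappa}|T_N-T|\le\kappa,\qquad \frac1N\sum_i(\xi_i\cdot u)^2\le(1+\kappa)|u|^2,\qquad \Big|\frac1N\sum_i\xi_ia_i\Big|^2\le\frac{1+\kappa}N\sum_ia_i^2
\end{equation}
for all $u\in\R^P$ and $a\in\R^N$. In particular $X\le1+\kappa$ and $|T_N|^2\le1+\kappa$ everywhere. We always take $1+\kappa<\bar x$, so that the network is well defined.

Below, $c,C>0$ are constants that may change from line to line. They may depend on $\cF$, $\beta$ and the parameters fixed in a statement, but never on $N$ or $P$. All statements are meant for $N$ large.

\begin{Lemma}\label{lem:regular}
For every $\kappa$ there are $\alpha_0,c>0$ such that, if $P\le\alpha_0N$, the patterns are $\kappa$-regular with probability at least $1-e^{-cN}$.
\end{Lemma}

The proof is in Appendix \ref{app}. Theorems \ref{thm:nearest} and \ref{thm:main} use no other property of the patterns.

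\section{The mean-field flow for any number of patterns}\label{sec:flow}

\begin{Definition}
The mean-field flow on $\cB$ is
\begin{equation}\label{eq:flow}
\dot m=v(m):=T\big(b(|m|^2)\,m\big)-m .
\end{equation}
Let $\varphi(r):=\tanh(b(r^2)r)$. A \emph{root} is a solution of $r=\varphi(r)$, and it is \emph{stable} if $\varphi'(r)<1$. With $e_\mu$ the coordinate vectors, we set
\[
\cC:=\{re_\mu:\ r\text{ a root},\ \mu\le P\},\qquad \cS:=\{re_\mu:\ r\text{ a stable root},\ \mu\le P\}.
\]
\end{Definition}

\begin{Lemma}\label{lem:basic}
The following hold with constants independent of $P$.
\begin{itemize}
\item[(a)] $\nabla^2L$ is bounded and Lipschitz in operator norm, and $v$, $Dv$ are bounded and Lipschitz on $\cB$.
\item[(b)] $m\cdot v(m)\le|m|\,(\varphi(|m|)-|m|)$. In particular the flow stays in $\cB$.
\item[(c)] Every trajectory satisfies $\int_0^\infty|v(m(t))|^2dt\le C$.
\item[(d)] If $r$ is a stable root and $a=re_\mu$, there is $\rho_0>0$ such that $(m-a)\cdot v(m)\le-c|m-a|^2$ whenever $|m-a|\le\rho_0$.
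\end{itemize}
\end{Lemma}

\begin{proof}
(a) follows from $u\cdot\nabla^2L(p)u=\E(\eta\cdot u)^2\sech^2(\eta\cdot p)$ and $\E(\eta\cdot u)^4\le3|u|^4$.

(b) Bessel's inequality and the concavity of $x\mapsto\tanh^2\sqrt x$ give $|T(p)|^2\le\E\tanh^2(\eta\cdot p)\le\tanh^2|p|$.

(c) Put $p=b(|m|^2)m$ and $\Psi(m)=L(p)-p\cdot m+\beta\cF(|m|^2)$. Then $|\Psi|\le C$ and $\nabla\Psi=(Dp)v$. The matrix $Dp$ is symmetric with eigenvalues $b$ and $b+2|m|^2b'$, so $\dot\Psi\ge c|v|^2$.

(d) We have $v(a)=0$ and $Dv(a)=(1-r^2)Dp-I$. This matrix is symmetric, with eigenvalues $\varphi'(r)-1<0$ and $(1-r^2)b(r^2)-1$. For $r=0$ the two coincide. For $r\neq0$,
\begin{equation}\label{eq:transversal}
(1-r^2)\,b(r^2)=(1-r^2)\,\frac{\artanh r}{r}<1 .
\end{equation}
The claim now follows from (a).
\end{proof}

The next lemma says that the overlaps compete: the response along one pattern is reduced by the squared overlaps with all the others.

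\begin{Lemma}\label{lem:key}
Let $p\in\R^P$ and $T=T(p)$. If $p_\mu\ge0$, then
\begin{equation}\label{eq:key}
\Big(1-\sum_{\nu\ne\mu}p_\nu^2\Big)_+\tanh p_\mu\ \le\ T_\mu\ \le\ \Big(1-\sum_{\nu\ne\mu}T_\nu^2\Big)\tanh p_\mu .
\end{equation}
Moreover, for every $\mu$ with $T_\mu^2\le|T|^2/2$,
\begin{equation}\label{eq:Q}
T_\mu^2\le Q(|T|^2)\,p_\mu^2,\qquad Q(x):=\max\Big\{(1-x)^2,\ 1-\frac43x+\frac14x^2\Big\}.
\end{equation}
On $[0,1]$ we have $Q(x)\le1-x$.
\end{Lemma}

\begin{proof}
Let $S=\sum_{\nu\ne\mu}\eta_\nu p_\nu$, $u=\tanh S$ and $\tau=\tanh p_\mu$. The addition formula gives $\tanh(\eta\cdot p)=A+\eta_\mu D$, where
\[
A=\frac{u(1-\tau^2)}{1-u^2\tau^2},\qquad D=\frac{\tau(1-u^2)}{1-u^2\tau^2}=\tau(1-uA).
\]
Since $A$ lies between $0$ and $u$, we have $\tau(1-S^2)_+\le D\le\tau(1-A^2)$. Now $T_\mu=\E D$ and $T_\nu=\E\eta_\nu A$ for $\nu\ne\mu$. Bessel's inequality gives $\E A^2\ge\sum_{\nu\ne\mu}T_\nu^2$, and \eqref{eq:key} follows.

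For \eqref{eq:Q} we may assume $p_\mu>0$. From $\sinh y\le ye^{y^2/6}$ we get $y^2/\sinh^2y\ge1-y^2/3$, that is, $\coth^2y\ge y^{-2}+2/3$. With $x=|T|^2$, squaring the upper bound in \eqref{eq:key} yields
\[
T_\mu^2/p_\mu^2\le(1-x+T_\mu^2)^2-\tfrac23T_\mu^2 .
\]
The right-hand side is convex in $T_\mu^2\in[0,x/2]$, and its values at the endpoints are the two terms in $Q(x)$. Both terms are at most $1-x$ on $[0,1]$.
\end{proof}

\begin{Proposition}\label{prop:nomix}
Suppose $b(x)^2Q(x)<1$ for $0<x\le1$. For every $\rho>0$ there is $\delta>0$, independent of $P$, such that every $m\in\cB$ with $|v(m)|\le\delta$ is at distance less than $\rho$ from $\cC$.
\end{Proposition}

\begin{proof}
Since $0\in\cC$, we may assume $|m|\ge\rho$. Let $T=T(b(|m|^2)m)$, so that $|T-m|\le\delta$. For small $\delta$ we have $\rho/2\le|T|\le1$. By compactness, $b(|m|^2)\sqrt{Q(|T|^2)}\le\theta$ for some $\theta<1$ depending only on $\rho$ and $b$.

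Relabel so that $|T_1|$ is maximal, and let a prime denote removal of the first coordinate. By \eqref{eq:Q}, $|T'|\le\theta|m'|$, and therefore $|m'|\le\delta/(1-\theta)$. Since $v$ is Lipschitz,
\[
|\varphi(m_1)-m_1|=|v(m_1e_1)|\le C\delta/(1-\theta).
\]
By compactness in one dimension, $m_1$ is within $\rho/2$ of a root once $\delta$ is small.
\end{proof}

\begin{Definition}
The gain is \emph{selective} if $b'>0$ and $b^2Q<1$ on $[0,1]$, and $\varphi'(r)\ne1$ at every root. In this case we take $\bar x$ such that $b'>0$ on $[0,\bar x]$.
\end{Definition}

A selective gain has finitely many roots. The root $0$ is stable, because $Q(0)=1$ forces $b(0)<1$.

\begin{Lemma}\label{lem:roots}
For the relativistic network let $\psi(x):=(1+\lambda x)\artanh^2(\sqrt x)/x$ and $\beta_R(\lambda):=\inf_{0<x<1}\sqrt{\psi(x)}$.
\begin{itemize}
\item[(a)] If $\beta<\beta_R$, then $\varphi(r)<r$ for all $r>0$.
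\item[(b)] If $\lambda\ge-2/3$, then $\beta_R=1$. For $\beta>1$ there is exactly one positive root $r_+$, and $\varphi(r)<r$ for $r>r_+$.
\item[(c)] If $-1<\lambda<-2/3$, then $\beta_R<1$. For $\beta_R<\beta<1$ the gain is selective, with two positive roots $r_-<r_+$, of which only $r_+$ is stable. As $\beta\uparrow1$, $r_+$ tends to the only positive root at $\beta=1$. At $\beta=1$ that root is stable, $\varphi(r)>r$ on $(0,r_+)$, and $r_+\to1$ as $\lambda\downarrow-1$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $0<r<1$,
\[
\artanh r-b(r^2)r=\frac{r}{\sqrt{1+\lambda r^2}}\Big(\sqrt{\psi(r^2)}-\beta\Big).
\]
So $r-\varphi(r)$ has the sign of $\psi(r^2)-\beta^2$, and at a positive root $1-\varphi'(r)$ has the sign of $\psi'(r^2)$. This proves (a). Expanding,
\[
\psi(x)=1+\sum_{k\ge1}(a_k+\lambda a_{k-1})x^k,\qquad a_k=\frac1{k+1}\sum_{j=0}^k\frac1{2j+1}=2\int_0^1t^{2k+1}\artanh t\,dt .
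\]
By the Cauchy--Schwarz inequality, $a_k/a_{k-1}$ is strictly increasing. It starts at $2/3$ and tends to $1$. Also $\psi(x)\to\infty$ as $x\to1$.

If $\lambda\ge-2/3$, all coefficients are nonnegative and (b) follows. If $-1<\lambda<-2/3$, they are negative for $1\le k\le k_0$ and nonnegative afterwards. Then $x^{-k_0}\psi'(x)$ is strictly increasing, so $\psi'$ vanishes exactly once, passing from negative to positive. This gives the description of the roots in (c). For $\beta<1$ the gain is selective, since $b^2Q\le\beta^2(1-x)/(1+\lambda x)<1$. Finally, at $\lambda=-1$ all coefficients with $k\ge1$ are negative, so $\psi<1$ on $(0,1)$. Hence at $\beta=1$ we have $r_+\to1$ as $\lambda\downarrow-1$.
\end{proof}

\begin{Proposition}\label{prop:winner}
Let $-1<\lambda<-2/3$ and $\beta=1$. For all $\varepsilon,\rho>0$ there is $t_*$, independent of $P$, such that every trajectory of \eqref{eq:flow} with $m_1(0)\ge\max_{\nu>1}|m_\nu(0)|+\varepsilon$ satisfies $|m(t_*)-r_+e_1|\le\rho$. For $P=1$ the maximum is read as $0$.
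\end{Proposition}

\begin{proof}
The flow commutes with signed permutations of the coordinates, so it cannot cross the hyperplanes $m_\nu=0$ and $m_\nu=m_1$. After changing signs and dropping zero coordinates, we may assume $m_1>m_\nu>0$ for all $\nu>1$ and all times. The main point is to keep the trajectory away from the origin, uniformly in $P$.

Let $p=b(|m|^2)m$ and $\ell_\nu=\dot m_\nu/m_\nu$. By \eqref{eq:key}, $-1\le\ell_\nu\le\bar b$. Fix $\nu>1$, and put $y_\pm=p_1\pm p_\nu$ and $g(y)=\E\tanh(y+\sum_{\mu\ne1,\nu}\eta_\mu p_\mu)$. The function $g$ is odd and increasing, and $T_1\pm T_\nu=g(y_\pm)$. Hence
\begin{equation}\label{eq:pair}
\frac d{dt}\log(m_1\pm m_\nu)\ge-1,\qquad \frac{T_1}{p_1}-\frac{T_\nu}{p_\nu}=\frac{p_1^2-p_\nu^2}{2p_1p_\nu}\Big(\frac{g(y_-)}{y_-}-\frac{g(y_+)}{y_+}\Big).
\end{equation}
Since $\tanh'''$ is Lipschitz and equals $-2$ at $0$, there is $\rho_1\in(0,r_+)$, independent of $P$, such that $g'''\le-1$ on $[0,y_+]$ whenever $|m|\le\rho_1$. Then $g(y)+y^3/6$ is concave on $[0,y_+]$, so $g(y)/y+y^2/6$ is nonincreasing there. The last bracket in \eqref{eq:pair} is thus at least $\frac23p_1p_\nu$. In the same ball $\tanh p_1\ge\varphi(m_1)\ge m_1$. Using $b\ge1$ and the lower bound in \eqref{eq:key}, we obtain
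\begin{equation}\label{eq:rates}
\ell_1-\ell_\nu\ge\tfrac13(m_1^2-m_\nu^2),\qquad \ell_1\ge-\bar b^2\sum_{\nu>1}m_\nu^2\qquad\text{for }|m|\le\rho_1 .
\end{equation}
Define
\[
Y:=\sum_{\nu>1}\frac{m_\nu^2}{m_1^2-m_\nu^2},\qquad \Lambda:=2\bar b^2\,Y+\log\frac2{m_1}\ \ge\ \frac{\log2}2 .
\]
Initially $Y\le2/\varepsilon^2$ and $m_1\ge\varepsilon$. For $|m|\le\rho_1$, \eqref{eq:rates} gives
\[
\dot Y=-\sum_{\nu>1}\frac{2m_1^2m_\nu^2(\ell_1-\ell_\nu)}{(m_1^2-m_\nu^2)^2}\le-\frac23m_1^2Y,\qquad -\ell_1\le\bar b^2m_1^2Y,
\]
so $\dot\Lambda\le0$ there. Everywhere, the first bound in \eqref{eq:pair} and $-1\le\ell_\nu\le\bar b$ give $\dot\Lambda\le C\Lambda$.

We may assume $\rho<\min(\rho_0,r_+/2)$. Then $0$ and $r_+e_1$ are the only points of $\cC$ that the trajectory can approach within $\rho$. Let $t_1\le\infty$ be the first time at which $|m-r_+e_1|\le\rho$. Proposition \ref{prop:nomix} applies, since $b^2Q\le(1-x)/(1+\lambda x)<1$ for $x>0$. Together with Lemma \ref{lem:basic}(c), it shows that the total time spent in $\{|m|>\rho_1\}$ before $t_1$ is at most $C$. Hence $\Lambda\le C$, and so $m_1\ge c$, up to time $t_1$. A second application of the same two statements gives $t_1\le t_*$ for a constant $t_*$. After $t_1$ the trajectory stays within $\rho$ of $r_+e_1$ by Lemma \ref{lem:basic}(d).
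\end{proof}

\section{Retrieval of the nearest pattern at high storage}\label{sec:nearest}

We now compare the network with the flow. The comparison has to hold for cues that depend on the patterns, and in a space whose dimension is proportional to $N$.

\begin{Lemma}\label{lem:track}
For all $t_*,\delta>0$ there are $\kappa,c>0$ with the following property. For $\kappa$-regular patterns and every $\sigma(0)$, with probability at least $1-e^{-cN}$, the vector $m(\sigma(t))$ stays within $\delta$ of the solution of \eqref{eq:flow} started at $m(\sigma(0))$, for all $t\le t_*$.
\end{Lemma}

\begin{proof}
The processes $M_i(t)=\sigma_i(t)-\sigma_i(0)-\int_0^t(\tanh h_i-\sigma_i)\,dt'$ are martingales bounded by $2+2t_*$. Their jumps have size $2$, occur at rate at most $1$, and are never simultaneous. Put $M=N^{-1}\sum_i\xi_iM_i$. By \eqref{eq:field} and \eqref{eq:regular},
\[
\Big|m(\sigma(t))-m(\sigma(0))-\int_0^tv\big(m(\sigma(t'))\big)dt'-M(t)\Big|\le Ct_*(\kappa+N^{-1/2}).
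\]
By Gronwall's lemma it suffices to show, for a given $\delta'>0$, that $\sup_{t\le t_*}|M|\le4\delta'$ with the required probability.

Fix a unit vector $u$. By \eqref{eq:regular}, the sites with $|\xi_i\cdot u|>K$ contribute at most $2(2+2t_*)/K$ to $|u\cdot M|$. Choose $K$ so that this equals $\delta'$. The other sites contribute a martingale with jumps at most $2K/N$ and predictable variation at most $4K^2t_*/N$. By Bernstein's inequality for martingales \cite{vdG}, its modulus exceeds $\delta'$ before $t_*$ with probability at most
\[
2\exp\Big(-\frac{N\delta'^2}{8K^2t_*+4K\delta'}\Big).
\]
The exponent does not depend on $\kappa$. For small $\kappa$ we can therefore take a union bound over a $\frac12$-net of the unit sphere with at most $5^{\kappa N}$ points.
\end{proof}

\begin{Definition}
The \emph{well} of radius $\rho$ at $a\in\cS$ is $W_a(\rho):=\{\sigma:|m(\sigma)-a|\le\rho\}$.
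\end{Definition}

\begin{Corollary}\label{cor:trap}
Let $r$ be a stable root, $a=re_\mu$ and $\rho\le\rho_0$. There are $t_0,\kappa,c>0$ such that, for $\kappa$-regular patterns and every $\sigma(0)\in W_a(\rho)$, with probability at least $1-e^{-cN}$,
\[
\sigma(t)\in W_a(2\rho)\ \text{ for all }t\le e^{cN},\qquad \sigma(t)\in W_a(\rho/2)\ \text{ for all }t_0\le t\le e^{cN}.
\]
\end{Corollary}

\begin{proof}
By Lemma \ref{lem:basic}(d), choose $t_0$ so that the flow divides the distance to $a$ by at least $4$ in time $t_0$. Apply Lemma \ref{lem:track} with $t_*=2t_0$ and $\delta=\rho/4$, starting from each of the times $0,t_0,2t_0,\dots$, and take a union bound.
\end{proof}

\begin{Theorem}\label{thm:nearest}
Consider the relativistic network with $-1<\lambda<-2/3$, and let $\varepsilon>0$. For every $\beta<1$ close enough to $1$ there are $\alpha_0,c,t_*>0$ such that, if $P\le\alpha_0N$, the following holds with probability at least $1-e^{-cN}$ over the patterns. For every cue $\sigma(0)$, index $\mu$ and sign $\pm$ with
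\[
\pm m_\mu(\sigma(0))\ge\max_{\nu\ne\mu}|m_\nu(\sigma(0))|+\varepsilon,
\]
the dynamics satisfies, with probability at least $1-e^{-cN}$,
\[
|m(\sigma(t))\mp r_+e_\mu|\le\varepsilon\qquad\text{for all }t_*\le t\le e^{cN}.
\]
\end{Theorem}

\begin{proof}
By continuity, Lemma \ref{lem:basic}(d) holds at $r_+$ with the same $\rho_0$ for all $\beta$ near $1$. Put $\rho=\min(\rho_0,\varepsilon/2)$, and let $t_*$ be given by Proposition \ref{prop:winner} with radius $\rho/4$. Replacing $1$ by $\beta$ changes $v$ by at most $C(1-\beta)$, and $r_+$ is continuous in $\beta$. By Gronwall's lemma, for $\beta$ close to $1$ the flow at time $t_*$ is within $\rho/2$ of $\pm r_+e_\mu$, uniformly in $P$.

Fix such a $\beta$. For $\kappa$-regular patterns with $\kappa$ small, Lemma \ref{lem:track} places $\sigma(t_*)$ in $W_{\pm r_+e_\mu}(\rho)$, and Corollary \ref{cor:trap} keeps it in the well of radius $2\rho\le\varepsilon$. Lemma \ref{lem:regular} provides $\alpha_0$.
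\end{proof}

\begin{Remark}
Regular patterns satisfy $|m_\mu\pm m_\nu|\le N^{-1}\sum_i|\xi_i^\mu\pm\xi_i^\nu|\le1+\kappa$ for $\mu\neq\nu$. Hence, for $\kappa\le\varepsilon$, the theorem applies to any cue obtained from $\xi^\mu$ by flipping at most $(\frac14-\varepsilon)N$ neurons, even if these are chosen with knowledge of all the patterns. No memory can correct a fraction of errors larger than $\frac14$, since two patterns differ in about $N/2$ neurons. The final fraction of wrong neurons is at most $(1-r_+ +\varepsilon)/2$. By Lemma \ref{lem:roots}(c), $r_+$ is as close to $1$ as we wish for $\lambda$ near $-1$. Already for $\lambda=-0.9$ and $\beta$ near $1$ one has $r_+\approx0.995$.
\end{Remark}

\section{Integral representation, slow modes and ergodicity breaking}\label{sec:spectrum}

The flow does not by itself exclude spurious states. At positive load it describes $m$ only up to a small fixed error, so a glassy phase could hide inside a well or near a saddle point. We now rule this out.

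Throughout this section the gain is selective. We take $\rho_0$ so small that Lemma \ref{lem:basic}(d) holds at all stable roots and the balls of radius $3\rho_0$ around the points of $\cC$ are disjoint.

Extend $b$ from a neighbourhood of $[0,\bar x]$ to a smooth, positive, nondecreasing function on $\R$ that is constant near $\pm\infty$, and put $s=\sqrt b$. Let $k$ be smooth and nondecreasing, zero exactly on $[0,\bar x]$, and affine with positive slope near $\pm\infty$. Define $U$ by $U'(y)=\frac12b'(y)y+k(y)$ and $U(0)=-\beta\cF(0)$. Then $U(x)=\frac12b(x)x-\beta\cF(x)$ on $[0,\bar x]$, and
\begin{equation}\label{eq:U}
c\ \le\ \frac{U'(y)-\frac12b'(y)x}{y-x}=\frac{b'(y)}2+\frac{k(y)-k(x)}{y-x}\ \le\ C\qquad(x\in[0,\bar x],\ y\ne x).
\end{equation}

\begin{Definition}
Let $\Pi$ be the probability law of $(\sigma,w)$, with $w=(y,z)\in\R\times\R^P$, whose density is proportional to
\[
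\exp N\Big[s(y)\,z\cdot m(\sigma)-\tfrac12|z|^2-U(y)\Big].
\]
\end{Definition}

\begin{Proposition}\label{prop:rep}
The marginal of $\sigma$ satisfies $c\,\omega(\sigma)\le\Pi(\sigma)\le C\omega(\sigma)$. Given $w$, the neurons are independent with means $\tanh(s(y)\xi_i\cdot z)$. The marginal of $w$ has density proportional to $e^{-NV}$, where
\[
V(w):=U(y)+\tfrac12|z|^2-L_N(s(y)z).
\]
\end{Proposition}

\begin{proof}
Integrating over $z$ leaves a constant times $\exp N[\frac12b(y)X-U(y)]$. By \eqref{eq:U}, the bracket lies between $\beta\cF(X)-C(y-X)^2$ and $\beta\cF(X)-c(y-X)^2$. So the integral over $y$ is within constant factors of $N^{-1/2}e^{N\beta\cF(X)}$. The other two claims hold because the exponent is linear in $\sigma$.
\end{proof}

For $a\in\cC$ put $w_a:=(|a|^2,s(|a|^2)a)$. For a function $g$ of $w$ put
\[
\Gamma(g):=|\nabla_zg|^2+\frac{(\partial_yg)^2}{1+|z|^2}.
\]

\begin{Lemma}\label{lem:V}
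For every small enough $\varrho>0$, the balls $B_a:=\{|w-w_a|<2\varrho\}$, $a\in\cC$, are disjoint, and there are $\delta,\kappa,c>0$ such that, for $\kappa$-regular patterns:
\begin{itemize}
\item[(a)] $\Gamma(V)\ge\delta^2$ at every $w$ at distance at least $\varrho$ from all the $w_a$;
\item[(b)] if $a\in\cS$, then $\nabla^2V\ge cI$ on $B_a$;
\item[(c)] if $a\in\cC\setminus\cS$, there is a unit vector $e$ such that $\partial_e^2V\le-c$ on $B_a$.
\end{itemize}
\end{Lemma}

\begin{proof}
The balls are disjoint for small $\varrho$ because there are finitely many roots.

(a) Suppose $\Gamma(V)(w)<\delta^2$ and put $m=z/s(y)$. Since $\nabla_zV=s(y)[m-T_N(b(y)m)]$, we have $|m-T_N(b(y)m)|\le C\delta$. For small $\delta$ and $\kappa$ this implies $m\in\cB$, and so $|z|\le C$. Next,
\[
\partial_yV=U'(y)-\tfrac12b'(y)\,m\cdot T_N(b(y)m)=U'(y)-\tfrac12b'(y)|m|^2+O(\delta).
\]
By \eqref{eq:U}, $|y-|m|^2|\le C\delta$. Hence $|v(m)|\le C(\delta+\kappa)$. By Proposition \ref{prop:nomix}, $|w-w_a|<\varrho$ for some $a\in\cC$ once $\delta$ and $\kappa$ are small.

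(b), (c) Let $a=re_\mu$, and let $\mathcal H$ be the Hessian at $w_a$ of the function $V$ with $L_N$ replaced by $L$. By regularity and Lemma \ref{lem:basic}(a), $\|\nabla^2V-\mathcal H\|\le C(\varrho+\kappa)$ on $B_a$.

Evaluate $s$ and its derivatives at $r^2$, and put $u=(1-r^2)b(r^2)$. Then $u<1$, by \eqref{eq:transversal} or by $b(0)<1$. At the point $b(r^2)a$ we have $T=a$ and $\nabla^2L=(1-r^2)I$. Also $U''(r^2)=ss'+(s'^2+ss'')r^2$. It follows that $\mathcal H$ equals $1-u$ times the identity in the directions $z_\nu$, $\nu\ne\mu$, and that in the plane $(y,z_\mu)$ it is
\[
\begin{pmatrix} ss'+s'^2r^2(1-u)&-s'r(1+u)\\ -s'r(1+u)&1-u\end{pmatrix}.
\]
The determinant of this block is
\[
ss'(1-u)-4us'^2r^2=ss'\big[1-(1-r^2)(b+2r^2b')\big]=ss'\,(1-\varphi'(r)).
\]
Since $ss'=b'/2>0$, the matrix $\mathcal H$ is positive definite if $r$ is stable, and has a negative eigenvalue otherwise. These eigenvalues take finitely many values, independent of $P$, so the claims follow for small $\varrho$ and $\kappa$.
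\end{proof}

\begin{Proposition}\label{prop:poincare}
Let $\rho\le\rho_0$. There are $\kappa,C>0$ such that, for $\kappa$-regular patterns, there exist probability measures $\vartheta_a$, $a\in\cS$, on $\{-1,1\}^N$ with $\vartheta_a(W_a(\rho))\ge\frac12$ and the following property. If, for each $a\in\cS$, either $\vartheta_a(f)=0$ or $f$ vanishes on $W_a(\rho)$, then
\[
\omega(f^2)\le C\,\cE(f).
\]
\end{Proposition}

\begin{proof}
\emph{Step 1: reduction to the auxiliary variables.} Let $g(w)=\Pi(f|w)$. By the Efron--Stein inequality, $\Var(f|w)$ is at most the form \eqref{eq:dirichlet} of the product measure $\Pi(\cdot|w)$. The function $xx'/(x+x')$ is concave, increasing and homogeneous of degree one. Jensen's inequality and Proposition \ref{prop:rep} therefore give
\begin{equation}\label{eq:ES}
\Pi\big(\Var(f|w)\big)\le C\cE(f).
\end{equation}
The function $g$ depends on $w$ only through $p=s(y)z$. Its derivative in $p$ along a unit vector $u$ is the conditional covariance of $f$ and $\sum_i(\xi_i\cdot u)\sigma_i$. By \eqref{eq:regular}, $|\nabla_pg|^2\le2N\Var(f|w)$. Since $s$ and $s'$ are bounded,
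\begin{equation}\label{eq:D}
\cD(g):=\frac1N\,\Pi(\Gamma(g))\le C\cE(f).
\end{equation}
As $\Pi(f^2)=\Pi(g^2)+\Pi(\Var(f|w))$, it remains to bound $\Pi(g^2)$.

\emph{Step 2: localization.} Given $w\in B_a$ with $a\in\cS$, the mean of $m(\sigma)$ is $T_N(p)$, which is within $C\varrho+\kappa$ of $a$. The mean squared deviation is at most $P/N\le\kappa$. We may thus fix $\varrho$ so small that Lemma \ref{lem:V} holds and, for all small $\kappa$,
\begin{equation}\label{eq:half}
\Pi\big(W_a(\rho)\,|\,w\big)\ge\tfrac12\qquad(w\in B_a,\ a\in\cS).
\end{equation}
Choose smooth functions $\chi_a\ge0$, $a\in\cC$, and $\chi_\infty\ge0$ whose squares add up to $1$. Here $\chi_a$ is radial around $w_a$, supported in $B_a$, and equal to $1$ where $|w-w_a|\le\varrho$. All their gradients can be taken bounded by $C/\varrho$. With $j$ running over $\cC\cup\{\infty\}$ we have $\sum_j\Gamma(\chi_jg)=\Gamma(g)+g^2\sum_j\Gamma(\chi_j)$. The balls are disjoint, so
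\begin{equation}\label{eq:IMS}
\sum_j\cD(\chi_jg)\le\cD(g)+\frac CN\,\Pi(g^2).
\end{equation}

\emph{Step 3: the three regions.} Let $h$ be one of the functions $\chi_jg$ and let $e$ be a unit vector. Expand $\int(\partial_eh-\frac N2h\,\partial_eV)^2e^{-NV}\ge0$ on a line parallel to $e$ and integrate by parts. There are no boundary terms, because $V$ grows quadratically. This gives
\begin{equation}\label{eq:hardy}
\frac1N\int(\partial_eh)^2e^{-NV}\ge\int\Big[\frac N4(\partial_eV)^2-\frac12\partial_e^2V\Big]h^2e^{-NV}.
\end{equation}
We sum \eqref{eq:hardy} over the coordinate directions, giving the direction $y$ the weight $(1+|z|^2)^{-1}$, which is constant on its lines. The convexity of $L_N$ gives $\Delta_zV\le P$ and $\partial_y^2V\le C(1+|z|)$. Hence
\[
\cD(h)\ge\Pi\Big(\Big[\frac N4\Gamma(V)-\frac P2-C\Big]h^2\Big).
\]
Decrease $\kappa$ so that $\kappa\le\delta^2/4$. By Lemma \ref{lem:V}(a), the bracket is then at least $1$ on the support of $\chi_\infty$. Thus $\cD(\chi_\infty g)\ge\Pi(\chi_\infty^2g^2)$.

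On each ball $B_a$ we have $\Gamma(h)\ge c|\nabla h|^2$. For $a\in\cC\setminus\cS$, \eqref{eq:hardy} in the direction of Lemma \ref{lem:V}(c) gives $\cD(\chi_ag)\ge c\,\Pi(\chi_a^2g^2)$.

For $a\in\cS$ we use the Brascamp--Lieb inequality \cite{BL}: a density proportional to $e^{-NV}$ on a convex set where $\nabla^2V\ge cI$ satisfies $\Var h\le(cN)^{-1}\E|\nabla h|^2$. By Lemma \ref{lem:V}(b),
\[
\Pi(\chi_a^2g^2)\le C\cD(\chi_ag)+\frac{\Pi(\chi_ag)^2}{\Pi(B_a)} .
\]
Adding the three estimates and using \eqref{eq:IMS}, we get
\begin{equation}\label{eq:sum}
\Pi(g^2)\le C\cD(g)+C\sum_{a\in\cS}\frac{\Pi(\chi_ag)^2}{\Pi(B_a)} .
\end{equation}

\emph{Step 4: the remaining terms.} Define $\vartheta_a(f):=\Pi(\chi_af)/\Pi(\chi_a)$. By \eqref{eq:half}, $\vartheta_a(W_a(\rho))\ge\frac12$. If $\vartheta_a(f)=0$, the term of $a$ in \eqref{eq:sum} vanishes. If $f$ vanishes on $W_a(\rho)$, then \eqref{eq:half} gives $g^2\le2\Var(f|w)$ on $B_a$. By the Cauchy--Schwarz inequality, the term of $a$ is then at most $2\Pi(1_{B_a}\Var(f|w))$. Since the balls are disjoint, \eqref{eq:ES} and \eqref{eq:D} conclude the proof.
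\end{proof}

\begin{Theorem}\label{thm:main}
Let the gain be selective, let $\rho\le\rho_0$, and put $n:=|\cS|$ and $\omega_a:=\omega(\,\cdot\,|W_a(\rho))$. There are $\alpha_0,c,C>0$ such that, if $P\le\alpha_0N$, the following hold with probability at least $1-e^{-cN}$ over the patterns.
\begin{itemize}
\item[(i)] There are exactly $n$ slow modes: $\gamma_n\le e^{-cN}$ and $\gamma_{n+1}\ge c$.
\item[(ii)] For every configuration $\sigma$ there is a probability vector $(\pi_a(\sigma))_{a\in\cS}$ such that
\[
\Big\|\mathsf P_t(\sigma,\cdot)-\sum_{a\in\cS}\pi_a(\sigma)\,\omega_a\Big\|_{\rm TV}\le e^{-cN}\qquad\text{for all }CN\le t\le e^{cN},
\]
and $\pi_a(\sigma)=1$ when $\sigma\in W_a(\rho)$.
\item[(iii)] Each state is replica symmetric: the variance of $q_{12}$ under $\omega_a\times\omega_a$ is at most $C/N$. The state $\omega_0$ is paramagnetic: $(\omega_0\times\omega_0)(q_{12}^2)\le C/N$.
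\end{itemize}
In particular, this holds for the relativistic network with $-1<\lambda<-2/3$ and $\beta_R(\lambda)<\beta<1$, where
\[
\cS=\{0\}\cup\{\pm r_+e_\mu:\mu\le P\},\qquad n=2P+1 .
\]
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:regular} we may assume that the patterns are $\kappa$-regular, with $\kappa$ small enough for Corollary \ref{cor:trap} and Proposition \ref{prop:poincare}. Write $W_a=W_a(\rho)$; these sets are nonempty by Proposition \ref{prop:poincare}. Note that $\omega(\sigma)\ge e^{-CN}$ for every $\sigma$.

(i) The conditions $\vartheta_a(f)=0$ define a subspace of codimension at most $n$. So $\gamma_{n+1}\ge c$ by Proposition \ref{prop:poincare} and the min-max principle.

Let $\mathsf P^a_t$ be the dynamics killed on leaving $W_a(2\rho)$. Denote its decay rates by $\gamma_1^a\le\gamma_2^a\le\dots$, and let $\phi_a\ge0$ be a principal eigenfunction. At $t=e^{cN}$, Corollary \ref{cor:trap} gives
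\[
\tfrac12\,\omega(W_a)\le\omega(1_{W_a}\mathsf P_t^a1_{W_a})\le e^{-\gamma_1^at}\,\omega(W_a),
\]
so $\gamma_1^a\le e^{-cN}$. The supports of the $\phi_a$ are disjoint and are not joined by any flip. These functions are therefore orthogonal both in $L^2(\omega)$ and for $\cE$, and $\gamma_n\le e^{-cN}$ follows.

(ii) A function supported in $W_a(2\rho)$ vanishes on the other wells, so Proposition \ref{prop:poincare} gives $\gamma_2^a\ge c$. By the spectral theorem, $\mathsf P^a_t(\sigma,\cdot)$ differs in $\ell^1$ from a multiple of $\phi_a\omega$ by at most $e^{-ct}\omega(\sigma)^{-1/2}$. This is at most $e^{-N}$ for $t\ge CN$. If $\sigma\in W_a$ and $t\le e^{cN}$, killing has probability at most $e^{-cN}$. Hence, for $\sigma\in W_a$ and $CN\le t\le e^{cN}$, the law $\mathsf P_t(\sigma,\cdot)$ is exponentially close to the probability measure $\hat\omega_a\propto\phi_a\omega$. The same is then true of $\omega_a\mathsf P_t$.

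Since $\omega$ is invariant, $\omega_a\mathsf P_t\le\omega/\omega(W_a)$ pointwise. By Corollary \ref{cor:trap}, $\omega_a\mathsf P_t$ gives mass at least $1-e^{-cN}$ to $W_a(\rho/2)$. These two facts imply
\begin{equation}\label{eq:core}
\|\omega_a\mathsf P_t-\omega_a\|_{\rm TV}\le e^{-cN},\qquad \omega_a\big(W_a(\rho/2)\big)\ge1-e^{-cN}.
\end{equation}
So $\hat\omega_a$ is exponentially close to $\omega_a$, which proves (ii) for $\sigma\in W_a$.

For a general $\sigma$, let $\tau$ be the hitting time of $\bigcup_aW_a$. By Proposition \ref{prop:poincare}, all decay rates of the dynamics killed at $\tau$ are at least $c$. The probability that $\tau>t$ is thus at most $e^{-ct}\omega(\sigma)^{-1/2}$, which is at most $e^{-N}$ at $t=CN$. Let $\pi_a(\sigma)$ be the probability that $\sigma(\tau)\in W_a$. The strong Markov property gives (ii), after increasing $C$.

(iii) Let $u\in\R^N$ be a unit vector and $f=(u\cdot\sigma-d)1_{W_a}$, with $d=\vartheta_a(u\cdot\sigma\,|\,W_a)$. Then $\vartheta_a(f)=0$ and $|f|\le2\sqrt N$. No flip leads from $W_a(\rho/2)$ out of $W_a$, so \eqref{eq:dirichlet} and \eqref{eq:core} give $\cE(f)\le(4+4N^2e^{-cN})\,\omega(W_a)$. By Proposition \ref{prop:poincare}, the variance of $u\cdot\sigma$ under $\omega_a$ is at most $C$.

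The covariance matrix $\Sigma$ of $\omega_a$ thus has norm at most $C$. With $\bar\sigma=\omega_a(\sigma)$,
\[
\Var(Nq_{12})=\operatorname{tr}\Sigma^2+2\,\bar\sigma\cdot\Sigma\bar\sigma\le CN .
\]
For $a=0$ the mean of $q_{12}$ vanishes by spin-flip symmetry. The last sentence of the theorem is Lemma \ref{lem:roots}(c).
\end{proof}

\begin{Remark}
A cue drawn independently of the patterns has $X\approx\alpha$, so at small load it starts in the well of $\omega_0$ and stays there. The network answers an unfamiliar cue by remaining disordered. Thermal noise is essential throughout: since $\cF$ is increasing, $H_N$ has exactly the same local minima as the Hopfield cost function.
\end{Remark}

\section{The spin-glass phase and the phase diagram at small load}\label{sec:glass}

We now show that the extra state $\omega_0$ cannot be avoided, and that for $\beta>1$ it is replaced by a glass. In this section the cost is any of those in Definition \ref{def:cost}, and $P/N\to\alpha\in(0,1)$. For small $\delta>0$ let
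\[
G_\delta:=\{\sigma:\|m(\sigma)\|_4\le\delta\},\qquad \omega_G:=\omega(\,\cdot\,|G_\delta).
\]
On $G_\delta$ every Mattis magnetization is at most $\delta$ in modulus, so nothing is retrieved. The constants $C$ and $C_1$ below do not depend on $\alpha$ or $\delta$.

We compare with Gaussian patterns $\tilde\xi$ by interpolation, as in \cite{CH}; a comparison under cutoffs is also used in \cite{Ali}. Here we need an error of order $\delta^4$, to set against an entropic barrier of order $\alpha\delta^2$.

\begin{Definition}
Extend $\Phi(m)=\beta\cF(|m|^2)$ from $\cB$ to a $C^1$ function on $\R^P$ that is affine in $|m|$ outside $\cB$, and let $\Phi^*$ be its Legendre transform. For $0\le\theta\le\delta$ put
\[
\Phi_\delta(m):=\max_{\|p\|_4\le\bar b\delta}\,[p\cdot m-\Phi^*(p)],\qquad R(m):=(\delta^4+\|m\|_4^4)^{1/4}-\delta,\qquad \Theta:=\Phi_\delta+\theta R .
\]
For any real matrix of patterns, the modified pressure is $A_\theta(\xi):=N^{-1}\log\sum_\sigma e^{N\Theta(m(\sigma))}$.
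\end{Definition}

The function $\Phi$ is convex. Its gradient is bounded and Lipschitz, and equals $m$ times a scalar in $(0,\bar b]$. Hence $\Phi_\delta\le\Phi$, with equality when $\|m\|_4\le\delta$. Also $\Phi^*$ is strongly convex with bounded domain, so the maximizer $\nabla\Phi_\delta$ is bounded and Lipschitz. The function $R$ is convex, with $\|\nabla R\|_{4/3}\le1$ and $\nabla^2R\le(3/\delta)I$. Altogether, $\Theta$ is convex and
\begin{equation}\label{eq:Theta}
|\nabla\Theta|\le C,\qquad \|\nabla\Theta\|_4\le C\delta,\qquad \nabla\Theta\text{ is $C$-Lipschitz}.
\end{equation}
In particular, $A_\theta$ is convex and $CN^{-1/2}$-Lipschitz in the entries of the patterns. For Boolean and for Gaussian patterns it therefore deviates from its mean by more than $u$ with probability at most $Ce^{-Nu^2/C}$ \cite{Ledoux}.

\begin{Lemma}\label{lem:lindeberg}
If $\tilde\xi$ has independent standard Gaussian entries, then $|\E A_\theta(\xi)-\E A_\theta(\tilde\xi)|\le C\delta^4+o(1)$.
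\end{Lemma}

\begin{proof}
Replace $\Theta$ by $\Theta^\varepsilon(m)=\E\,\Theta(m+\varepsilon N^{-1/2}\zeta)$, with $\zeta$ standard Gaussian in $\R^P$. This changes the pressure by at most $C\varepsilon$ and preserves \eqref{eq:Theta}. It also gives $|\partial_\mu^j\Theta^\varepsilon|\le C_\varepsilon N^{(j-2)/2}$ for $j=2,3,4$.

Let $Z$ and $\omega^\varepsilon$ be the corresponding partition function and Gibbs measure, and let $\partial$ be the derivative in the entry $(i,\mu)$. The exponent $N\Theta^\varepsilon$ has first derivative $\sigma_i\partial_\mu\Theta^\varepsilon$. Its $j$-th derivative is at most $C_\varepsilon N^{-j/2}$ in modulus for $j=2,3,4$. By the inequalities of H\"older and Young,
\[
|\partial^4\log Z|\le C\,\omega^\varepsilon\big(|\partial_\mu\Theta^\varepsilon|^4\big)+C_\varepsilon N^{-2}.
\]
Moving that entry by at most $2$ changes the Gibbs weights by bounded factors, and $\partial_\mu\Theta^\varepsilon$ by at most $C/N$. So the bound remains true, with larger constants, if the entry is moved in this way on the left-hand side only.

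Interpolate along $\sqrt t\,\xi+\sqrt{1-t}\,\tilde\xi$. We use Gaussian integration by parts and, for a uniform sign $\eta$, the bound $|\E\eta f(\eta)-\E f'(\eta)|\le\frac13\sup_{[-1,1]}|f'''|$. The second derivatives cancel, and
\[
\Big|\frac d{dt}\E\log Z\Big|\le C\sum_{i,\mu}\E\,\omega^\varepsilon\big(|\partial_\mu\Theta^\varepsilon|^4\big)+C_\varepsilon\le CN\delta^4+C_\varepsilon .
\]
Divide by $N$, let $N\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\begin{Theorem}\label{thm:glass}
There is $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$ and every small enough $\delta>0$, there is $c>0$ for which the following hold.
\begin{itemize}
\item[(i)] On an event $\mathcal G$ of probability at least $1-e^{-cN}$, the set $G_\delta$ is nonempty and $\omega_G(G_{\delta/2})\ge1-e^{-cN}$. Started from $\omega_G$, the dynamics then stays in $G_\delta$ up to time $e^{cN}$ with probability at least $1-e^{-cN}$.
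\item[(ii)] Write $\langle\cdot\rangle:=\E[1_{\mathcal G}\,(\omega_G\times\omega_G)(\cdot)]$. For the relativistic network with any $\lambda>-1$ and $\beta>1$,
\[
\liminf_{N\to\infty}\,\langle q_{12}^2\rangle\ge\alpha^2/C .
\]
\end{itemize}
\end{Theorem}

\begin{proof}
We include $\kappa$-regularity in $\mathcal G$, with a small $\kappa$ that depends only on $\cF$ and $\beta$.

(i) For Gaussian patterns, let $A_*$ and $\omega_*$ be the pressure and the Gibbs measure of the weights $e^{N\Phi(m)}$. The event $\|\tilde\xi\|\le3\sqrt N$ has probability tending to one, and on it $|m|\le3$. A rotation of $\R^P$ acting on the pattern index preserves this event, the law of $\tilde\xi$ and the measure $\omega_*$. So, after averaging over $\tilde\xi$, the direction of $m$ is uniform given $|m|$.

On a sphere of radius at most $3$, the mean of $\|m\|_4^4$ is $O(1/P)$. Hence $\omega_*(G_\delta)\to1$ in probability, which gives $A_0(\tilde\xi)\ge A_*-o(1)$ with probability tending to one. Moreover $R$ is $1$-Lipschitz and $0\le R\le\|m\|_4$. By concentration on the sphere \cite{Ledoux}, the mean of $e^{N\theta R}$ is at most $\exp(CN\theta^2/\alpha+o(N))$. Markov's inequality and $\Phi_\delta\le\Phi$ then give $A_\theta(\tilde\xi)\le A_*+C\theta^2/\alpha+o(1)$ with probability tending to one.

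By concentration of the pressures, $\E A_\theta(\tilde\xi)-\E A_0(\tilde\xi)\le C\theta^2/\alpha+o(1)$. Lemma \ref{lem:lindeberg} and concentration for Boolean patterns now show that, with probability at least $1-e^{-cN}$,
\[
A_\theta(\xi)-A_0(\xi)\le C_1(\theta^2/\alpha+\delta^4),
\]
where we may take $C_1\ge1$. Outside $G_{\delta/2}$ we have $R\ge\delta/100$. Choose $\theta=\alpha\delta/(200C_1)$. The probability measure proportional to $e^{N\Phi_\delta}$ then gives the complement of $G_{\delta/2}$ a mass at most
\[
\exp N\Big[A_\theta-A_0-\frac{\theta\delta}{100}\Big]\le\exp N\Big[C_1\delta^4-\frac{\alpha\delta^2}{200^2C_1}\Big].
\]
This is exponentially small when $\delta^2$ is a small enough multiple of $\alpha$. Since $\Phi_\delta=\Phi$ on $G_\delta$, the first claim follows.

The dynamics that rejects all moves out of $G_\delta$ has $\omega_G$ as a stationary law. It agrees with the true dynamics until the first rejection. Rejections occur only from $G_\delta\setminus G_{\delta/2}$, hence at mean rate at most $Ne^{-cN}$. This proves the second claim, with a smaller $c$.

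(ii) We first check that, on $\mathcal G$, we have $b(X)\ge1$ outside a set of $\omega_G$-mass $o(1)$. For $\lambda\le0$ there is nothing to prove. For $\lambda>0$ the gain is decreasing and $b(r_+^2)=\artanh(r_+)/r_+>1$. So $b(|m|^2)\ge1$ for $|m|\le r_+ +2\varepsilon$, with some $\varepsilon>0$. By Lemmas \ref{lem:basic}(b) and \ref{lem:roots}(b), every trajectory of the flow satisfies $|m(t_*)|\le r_+ +\varepsilon$ at a fixed time $t_*$. Lemma \ref{lem:track} and the stationarity just used give the claim.

Next we integrate by parts in one Boolean entry. Let $f(\xi)=1_{\mathcal G}\,\omega_G(\sigma_im_\mu)$, and let $\xi'$ be $\xi$ with the entry $(i,\mu)$ flipped. Then $\E\,\xi_i^\mu f(\xi)=\frac12\E\,\xi_i^\mu[f(\xi)-f(\xi')]$. The flip adds $-2\xi_i^\mu/N$ to $\sigma_im_\mu$, and it multiplies the Boltzmann weight by $e^\Delta$, where
\[
\Delta=-2b(X)\,\xi_i^\mu\sigma_im_\mu+O(1/N).
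\]
Suppose that both $\xi$ and $\xi'$ lie in $\mathcal G$, which fails with exponentially small probability. The intersection of their sets $G_\delta$ contains both of their sets $G_{\delta/2}$. By (i), the change in the conditioning therefore costs $O(e^{-cN})$. We expand the tilted average to first order in $\Delta$. The remainder is a third joint cumulant under a bounded tilt, so it is at most $C\omega_G(|m_\mu|^3+|\Delta|^3)$. Using $|m_\mu|\le\delta$, we find
\[
\tfrac12\xi_i^\mu[f(\xi)-f(\xi')]=\frac1N+\Cov_{\omega_G}\big(\sigma_im_\mu,\,b(X)\sigma_im_\mu\big)+O\Big(\delta\,\omega_G(m_\mu^2)+\frac\delta N\Big).
\]
Take expectations, sum over $i$ and $\mu$, and divide by $N$:
\[
\langle X\rangle=\alpha+\langle b(X)X\rangle-\big\langle q_{12}\,b(X^{(2)})\,m^{(1)}\!\cdot m^{(2)}\big\rangle+O(\delta)+o(1).
\]
We showed above that $\langle(b(X)-1)X\rangle\ge-o(1)$. Hence $2\bar b\,\langle|q_{12}|\rangle\ge\alpha-C\delta-o(1)$, and (ii) follows for $\delta\le\alpha/(2C)$.
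\end{proof}

\begin{Remark}
Part (ii) should be compared with Theorem \ref{thm:main}(iii). The covariance matrix $\Sigma$ of $\omega_G$ has trace $N$, so $(\omega_G\times\omega_G)(q_{12}^2)\le\|\Sigma\|/N$. Thus, with probability bounded away from zero, the neurons in the trap are macroscopically polarized along some direction, although no pattern is retrieved.
\end{Remark}

\begin{Corollary}\label{cor:diagram}
Fix $\lambda>-1$, $\beta\notin\{\beta_R(\lambda),1\}$ and a small $\rho>0$. At every small enough positive load, the relativistic network is in one of three regimes.
\begin{itemize}
\item[(a)] If $\beta<\beta_R(\lambda)$, nothing is retrieved: from every cue, with probability at least $1-e^{-cN}$, we have $|m(\sigma(t))|\le\rho$ for all $C\le t\le e^{cN}$.
\item[(b)] If $\beta_R(\lambda)<\beta<1$, the patterns are retrieved and there are no spurious states, in the sense of Theorem \ref{thm:main}.
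\item[(c)] If $\beta>1$, there is a spin-glass trap, in the sense of Theorem \ref{thm:glass}.
\end{itemize}
Regime (b) occurs for some $\beta$ if and only if $\lambda<-2/3$.
\end{Corollary}

\begin{proof}
In case (a), Lemmas \ref{lem:basic}(b) and \ref{lem:roots}(a) show that the flow converges to $0$ uniformly, and $0$ is a stable root because $\beta<1$. We conclude by Lemmas \ref{lem:regular} and \ref{lem:track} and Corollary \ref{cor:trap}. Cases (b) and (c) are Theorems \ref{thm:main} and \ref{thm:glass}, and the last sentence is Lemma \ref{lem:roots}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Spurious states are not a necessary price of Hebb's rule. The same couplings, read with one global gain that grows as the energy decreases, give a memory of extensive capacity whose metastable states are the stored patterns, their negatives and a single paramagnetic state. With a suitable gain, the basin of each pattern contains its Voronoi cell up to an arbitrarily small margin.

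Within the relativistic family of \cite{AABF}, at small load, a window of temperatures with retrieval and no spurious states exists exactly when $\lambda<-2/3$. In that range all the many-body terms in the expansion of the cost are attractive. They cool the network in deep states and leave it warm in shallow ones, which is the opposite of what the repulsive terms do for $\lambda>0$.

Two quantitative questions remain. Our proofs give no useful value for $\alpha_0$, and it would be interesting to find the largest load at which some function of the Hopfield energy has only $2P+1$ metastable states. We also expect, but have not proved, that the time $O(N)$ in Theorem \ref{thm:main}(ii) can be reduced to $O(\log N)$.

\appendix

\section{Regularity of random patterns}\label{app}

We prove Lemma \ref{lem:regular}. Put $\varepsilon=\kappa^2/4$. By \cite[Theorem 4.6.1]{Vershynin}, if $P/N$ is small enough, then
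\begin{equation}\label{eq:cov}
\Big\|\frac1N\sum_i\xi_i\xi_i^{\mathsf T}-I\Big\|\le\varepsilon
\end{equation}
with probability at least $1-2e^{-cN}$. Let $K=3/\varepsilon$ and $\tau(x)=\min(x^2,K)$. For $h\equiv1$ and for $h=\sech^2$, consider
\[
S_h(u,p):=\frac1N\sum_i\tau(\xi_i\cdot u)\,h(\xi_i\cdot p),\qquad |u|=1,\quad |p|\le1/\kappa .
\]
On the event \eqref{eq:cov}, both $S_h$ and $\E S_h$ are Lipschitz in $(u,p)$, with a constant that depends only on $\kappa$. We apply Hoeffding's inequality on a fine enough net, which has at most $C^P$ points. For small $P/N$, this shows that $|S_h-\E S_h|\le\varepsilon$ for all $(u,p)$ and both choices of $h$, with probability at least $1-e^{-cN}$.

It remains to control the truncated part $x^2-\tau(x)\ge0$. At $x=\eta\cdot u$ its mean is at most $\E(\eta\cdot u)^4/K\le\varepsilon$. By \eqref{eq:cov} and the case $h\equiv1$, its empirical mean is at most $(1+\varepsilon)-(1-2\varepsilon)=3\varepsilon$. Therefore
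\[
\big|u\cdot\big(\nabla^2L_N(p)-\nabla^2L(p)\big)u\big|\le4\varepsilon=\kappa^2
\]
for all unit vectors $u$ and all $|p|\le1/\kappa$. Taking $\alpha_0\le\kappa$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AABF} E. Agliari, F. Alemanno, A. Barra, A. Fachechi, \emph{Generalized Guerra's interpolation schemes for dense associative neural networks}, arXiv:1911.12707.

\bibitem{ABN} E. Agliari, A. Barra, M. Notarnicola, \emph{The relativistic Hopfield network: rigorous results}, arXiv:1810.12160.

\bibitem{Aguilera} M. Aguilera, P. A. Morales, F. E. Rosas, H. Shimazaki, \emph{Explosive neural networks via higher-order interactions in curved statistical manifolds}, arXiv:2408.02326.

\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.

\bibitem{AGS1} D. J. Amit, H. Gutfreund, H. Sompolinsky, \emph{Spin-glass models of neural networks}, Phys. Rev. A \textbf{32} (1985) 1007.

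\bibitem{AGS2} D. J. Amit, H. Gutfreund, H. Sompolinsky, \emph{Statistical mechanics of neural networks near saturation}, Ann. Phys. \textbf{173} (1987) 30.

\bibitem{BBF} A. Barra, M. Beccaria, A. Fachechi, \emph{A relativistic extension of Hopfield neural networks via the mechanical analogy}, arXiv:1801.01743.

\bibitem{BB} R. Bauerschmidt, T. Bodineau, \emph{A very simple proof of the LSI for high temperature spin systems}, J. Funct. Anal. \textbf{276} (2019) 2582.

\bibitem{BG} A. Bovier, V. Gayrard, \emph{Hopfield models as generalized random mean field models}, in Mathematical Aspects of Spin Glasses and Neural Networks, Birkh\"auser (1998).

\bibitem{BL} H. J. Brascamp, E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems}, J. Funct. Anal. \textbf{22} (1976) 366.

\bibitem{CH} P. Carmona, Y. Hu, \emph{Universality in Sherrington--Kirkpatrick's spin glass model}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{42} (2006) 215.

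\bibitem{EKZ} R. Eldan, F. Koehler, O. Zeitouni, \emph{A spectral condition for spectral gap: fast mixing in high-temperature Ising models}, Probab. Theory Relat. Fields \textbf{182} (2022) 1035.

\bibitem{FAB} A. Fachechi, E. Agliari, A. Barra, \emph{Dreaming neural networks: forgetting spurious memories and reinforcing pure ones}, Neural Networks \textbf{112} (2019) 24.

\bibitem{vdG} S. van de Geer, \emph{Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes}, Ann. Statist. \textbf{23} (1995) 1779.

\bibitem{Hopfield} J. J. Hopfield, \emph{Neural networks and physical systems with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA \textbf{79} (1982) 2554.

\bibitem{HFP} J. J. Hopfield, D. I. Feinstein, R. G. Palmer, \emph{`Unlearning' has a stabilizing effect in collective memories}, Nature \textbf{304} (1983) 158.

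\bibitem{KLV} F. Koehler, H. Lee, T.-D. Vuong, \emph{Efficiently learning and sampling multimodal distributions with data-based initialization}, arXiv:2411.09117.

\bibitem{KP} J. Koml\'os, R. Paturi, \emph{Convergence results in an associative memory model}, Neural Networks \textbf{1} (1988) 239.

\bibitem{KH} D. Krotov, J. J. Hopfield, \emph{Dense associative memory for pattern recognition}, Adv. Neural Inf. Process. Syst. \textbf{29} (2016).

\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society (2001).

\bibitem{Newman} C. M. Newman, \emph{Memory capacity in neural network models: rigorous lower bounds}, Neural Networks \textbf{1} (1988) 223.

\bibitem{Ramsauer} H. Ramsauer et al., \emph{Hopfield networks is all you need}, arXiv:2008.02217.

\bibitem{RT} Y. Roudi, A. Treves, \emph{Disappearance of spurious states in analog associative memories}, arXiv:cond-mat/0302029.

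\bibitem{Simon} B. Simon, \emph{Semiclassical analysis of low lying eigenvalues I}, Ann. Inst. H. Poincar\'e A \textbf{38} (1983) 295.

\bibitem{Talagrand} M. Talagrand, \emph{Rigorous results for the Hopfield model with many patterns}, Probab. Theory Relat. Fields \textbf{110} (1998) 177.

\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press (2018).

\bibitem{Witten} E. Witten, \emph{Supersymmetry and Morse theory}, J. Differential Geom. \textbf{17} (1982) 661.

\end{thebibliography}

\end{document}
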